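# Minimax Bounds for Fitted Value Iteration with Few Samples per State

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling-based fitted value iteration (FVI) draws $N$ states, simulates each of the $A$ actions $M$ times at each of them, and fits a state-value function to the largest empirical action values. These targets are biased, and the known error bounds vanish only if $M$ grows. We ask what can be achieved, by any method, when $M$ is given. We show that under the usual assumptions of FVI one sample per action suffices, while fewer than $A$ samples per state never do. For fixed $M$, the minimax loss in weighted $L^p$-norm is of order
$$\eta^{p/(p+A-1)}+(d/N)^{1/\max(p,2A)},$$
uniformly in $A$. Here $\eta$ is the inherent Bellman error of the function space and $d$ is its log-cardinality. When $\eta=0$ and $A$ is fixed, we determine the minimax loss up to constants for all $N$ and $M$. For $p=2$, the best split of $n=NM$ samples per action gives the rate $n^{-A/(4A-2)}$. The upper bounds are attained by replacing the regression step of FVI with a tournament of robust tests.

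**Keywords:** fitted value iteration, generative model, inherent Bellman error, maximization bias, minimax rates, moment matching

## 1. Introduction

Value iteration can be carried out in a large Markovian decision problem (MDP) by simulating transitions at finitely many states and generalizing to the others with a function space $\mathcal F$. The finite-sample theory of this method is due to Munos and Szepesvári (2007). Their algorithm draws $N$ basepoints and $M$ transitions for each basepoint and action. Up to logarithms and factors describing the MDP, its loss in weighted $p$-norm is at most
$$\eta+(d/N)^{1/(2p)}+M^{-1/2},\tag{1}$$
where $d$ is the capacity of $\mathcal F$ and $\eta$ is its inherent Bellman error.

The last term has no counterpart in regression. It arises because the maximum of empirical means overestimates the maximum of the means, and no number of basepoints removes it. For $p=2$ and $n=NM$, bound (1) gives the rate $n^{-1/6}$. Munos and Szepesvári expected that a finer analysis would give $n^{-1/4}$, and that a rate worse than that of regression could not be avoided.

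In this paper we ask whether the need for a large $M$ belongs to the algorithm or to the problem. There is reason to suspect the problem. The assumptions of FVI say that the *largest* action value is close to $\mathcal F$. The individual action values, and the identity of the best action, may vary arbitrarily from state to state, so they cannot be learned by pooling basepoints. Nor is there an unbiased target: with binary outcomes, the mean of any statistic is a polynomial in the action values, and the maximum is not.

Nevertheless, $M=1$ is enough. Let $Z_1,\dots,Z_A$ be independent samples of the action values $q_1,\dots,q_A$ at a state. Then
$$\mathbb E\prod_a(t-Z_a)=\prod_a(t-q_a).\tag{2}$$
This product is zero if $t=\max_aq_a$, a fact used for another purpose by Weisz et al. (2021). It is at least $\Delta^A$ if $t=\max_aq_a+\Delta$ with $\Delta>0$. Both facts survive averaging over states, so two candidates for the maximum can be tested against each other.

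The signal $\Delta^A$ is weak, but we show that it is essentially all the information there is. Our findings are as follows.

- With $M$ fixed and $\eta=0$, the minimax rate is $N^{-1/(2A)}$ for $p\le2A$. With fewer than $A$ samples per state no method is consistent.
- With $M$ fixed, the inherent Bellman error is amplified to $\eta^{p/(p+A-1)}$, and this exponent is exact.
- With $\eta=0$, $p=2$ and the best choice of $M$, the minimax rate is $n^{-A/(4A-2)}$. Thus this sampling scheme is indeed slower than regression, but it is faster than $n^{-1/4}$. For two actions the rate is $n^{-1/3}$.

These results are statistical, and our procedure is not computationally efficient. As in the main theorem of Munos and Szepesvári, we count the samples used to fit a value function and judge that function by its greedy policy. The lookahead needed to execute the policy is not counted.

Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 analyses a single iteration. The main results are in Section 5, and Section 6 extends the upper bound to spaces with a large inherent Bellman error. Section 7 discusses related work. The proofs are in the Appendix.

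## 2. Markovian Decision Problems and the Sample

We consider an MDP with state space $\mathcal X$, actions $1,\dots,A$ with $A\ge2$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Let
$$(T_aV)(x)=r(x,a)+\gamma\int V(y)P(dy|x,a),\qquad TV=\max_aT_aV.$$
The optimal value function $V^*$ is the fixed point of $T$, and $V^\pi$ is the value function of a policy $\pi$. The policy greedy with respect to $V$ selects the first action maximizing $(T_aV)(x)$.

Fix $1\le p<\infty$, a sampling distribution $\mu$ and an evaluation distribution $\rho$. We write $\|\cdot\|$ for the norm of $L^p(\mu)$ and $\|\cdot\|_{p,\rho}$ for that of $L^p(\rho)$. The *inherent Bellman error* of $\mathcal F$ is
$$d_{p,\mu}(T\mathcal F,\mathcal F)=\sup_{V\in\mathcal F}\inf_{f\in\mathcal F}\|f-TV\|.$$

**Assumption A0 [Boundedness]** The random rewards are bounded in absolute value by $(1-\gamma)V_{\max}$, and $\mathcal F$ is a finite set of measurable functions bounded by $V_{\max}$. The unit of reward is chosen so that $V_{\max}=1/4$.

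Infinite spaces are treated in Section 5. The next two assumptions are those of Munos and Szepesvári.

**Assumption A1 [Bounded transition densities]** $P(\cdot|x,a)\le C_\mu\,\mu$ for all $x$ and $a$.

**Assumption A2 [Concentrability]** Let $c(m)$ be the least constant such that $\rho P^{\pi_1}\cdots P^{\pi_m}\le c(m)\mu$ for all stationary policies $\pi_1,\dots,\pi_m$. Then $C_{\rho,\mu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)$ is finite.

We use their error propagation result unchanged.

**Lemma 1 (Munos and Szepesvári, 2007, Lemma 4 and its proof)** *Let $V_0,\dots,V_K$ be bounded by $V_{\max}$, with $\|V_{k+1}-TV_k\|\le\epsilon$ for $k<K$. Let $\pi_K$ be greedy with respect to $V_K$. Under A0 and A2,*
$$\|V^*-V^{\pi_K}\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big(C_{\rho,\mu}^{1/p}\epsilon+2V_{\max}\gamma^{K/p}\Big).$$

The *sample* consists of independent basepoints $X_1,\dots,X_N\sim\mu$ and, for each $i$ and $a$, of $M$ rewards and next states $(R_{iaj},Y_{iaj})_{j\le M}$ simulated at $(X_i,a)$. Given the basepoints, all these pairs are independent.

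Our bounds are expressed through one function,
$$\mathcal E(\eta,\sigma,\xi)=\eta+\sigma^{1-\theta}\eta^{\theta}+\sigma\,\xi^{1/(2A)}+\xi^{1/p},\qquad\theta=\frac p{p+A-1},$$
in which $\sigma$ is roughly $M^{-1/2}$. We also set
$$L=\log(4A),\qquad\bar A=A\sqrt L,\qquad\bar\sigma=\min\{1,2\sqrt{L/M}\},\qquad\tau(\Delta)=\min\{1,\Delta/\bar\sigma\}.$$

## 3. Test-based Fitted Value Iteration

The product in (2) needs two modifications.

First, it should profit from repeated samples without losing its exact zero. For odd $m$ and $z\in[-1,1]^m$, let
$$\phi_m(z)=\mathbb E\,\operatorname{sign}(U_1+\dots+U_m),$$
where the $U_j$ are independent random signs with means $z_j$. This is the multilinear extension of the majority function. It is bounded by one, and $\phi_1(z)=z$.

Second, the test should tolerate approximation errors. A small error in one factor, multiplied by large values of the others, can swamp the signal. We therefore compare the products at two nearby points. Close to its largest root the product grows by a large factor over a short distance, whereas well above this root it does not.

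**Votes.** Let $|V|\le1/4$ and $Z_{iaj}=R_{iaj}+\gamma V(Y_{iaj})$. For numbers $-1/4\le s<t\le1/4$, put $\Delta=t-s$ and $\kappa=\Delta/(16A)$. Let $m$ be the largest odd integer not exceeding $\min\{M,4L/\Delta^2\}$. Define
$$W_i(z)=\prod_{a=1}^A\phi_m(z-Z_{ia1},\dots,z-Z_{iam}),$$
$$G_i(V;s,t)=W_i(t+\kappa)-\tfrac58W_i(t+3\kappa)-\tfrac1{16}\tau(\Delta)^A.$$
All arguments of $\phi_m$ here lie in $[-1,1]$, and $|G_i|\le2$. A positive vote $G_i$ favours $s$ as the value of $(TV)(X_i)$, and a negative one favours $t$.

**Tests.** Now let $s\ge-1/4$ and $t\le1/4$ be functions. Put $\Delta=(t-s)_+$ and suppose that $\epsilon=\|\Delta\|>0$. Define
$$S(V;s,t)=\sum_{i:\ \Delta(X_i)\ge\epsilon/2}\frac{\Delta(X_i)^p}{\tau(\Delta(X_i))^A}\;G_i\big(V;s(X_i),t(X_i)\big).$$

**The tournament.** Label each pair of elements of $\mathcal F$ at positive distance as $(f,g)$, so that $\|(f-g)_+\|\ge\|(g-f)_+\|$. Say that $g$ *beats* $f$ if $S(V;g,f)>0$, and that $f$ beats $g$ otherwise. The *score* of a function is its largest distance to a function that beats it, or zero if it is unbeaten. Let $\hat TV$ be an element of $\mathcal F$ with the least score. This way of combining tests is taken from Birgé (2006).

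*Test-based FVI* starts from any $V_0\in\mathcal F$ and iterates $V_{k+1}=\hat TV_k$, using the same sample throughout. It needs no knowledge of the inherent Bellman error or of the concentrability coefficient.

## 4. Approximating the Bellman Operator by Tests

We pass from one basepoint to one test, and then to the tournament. The first lemma says that a vote has the right sign on average, up to a penalty for the approximation error at that state.

**Lemma 2** *Let $s<t$ be numbers in $[-1/4,1/4]$. Put $q^*=(TV)(x)$, $\tau=\tau(t-s)$ and $\bar G=\mathbb E[G_i(V;s,t)\mid X_i=x]$. Then*
$$\bar G\ge\frac{\tau^A}{16}-5\sqrt L\,\tau\Big(\frac{(q^*-s)_+}\kappa\Big)^p,\qquad-\bar G\ge\frac{\tau^A}{16}-5\sqrt L\,\tau\Big(\frac{|q^*-t|}\kappa\Big)^p.$$

The signal is of order $\tau^A$ and the noise of order one, which gives the exponent $1/(2A)$. The penalty carries only the first power of $\tau$, which gives the exponent $\theta$.

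**Lemma 3** *Fix nonrandom functions $V,s,t$ as in Section 3, and numbers $\eta\ge0$ and $\xi>0$ with $\|(t-s)_+\|\ge2^{16}\mathcal E(\bar A\eta,\bar\sigma,\xi)$.*

*(a) If $\|(TV-s)_+\|\le\eta$, then $\mathbb P(S(V;s,t)\le0)\le e^{-N\xi}$.*

*(b) If $\|TV-t\|\le\eta$, then $\mathbb P(S(V;s,t)\ge0)\le e^{-N\xi}$.*

**Lemma 4** *Let $\eta=d_{p,\mu}(T\mathcal F,\mathcal F)$, $\delta\in(0,1)$ and $\xi=\log(|\mathcal F|^2/\delta)/N$. With probability at least $1-\delta$, all $V\in\mathcal F$ satisfy*
$$\|\hat TV-TV\|\le2^{18}\,\mathcal E(\bar A\eta,\bar\sigma,\xi).$$

The three lemmas are proved in Appendix A.

## 5. Main Results

All iterates lie in $\mathcal F$, so Lemma 4 covers them simultaneously. Together with Lemma 1 this proves the following bound.

**Theorem 5** *Assume A0 and A2, and let $\eta$ and $\xi$ be as in Lemma 4. For any $N,M\ge1$, with probability at least $1-\delta$, the greedy policies of test-based FVI satisfy, for all $K$,*
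$$\|V^*-V^{\pi_K}\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big(2^{18}C_{\rho,\mu}^{1/p}\,\mathcal E(\bar A\eta,\bar\sigma,\xi)+\gamma^{K/p}\Big).$$

In contrast to (1), the estimation error vanishes as $N\to\infty$ for every $M$.

If $\mathcal F$ is infinite with pseudo-dimension $D$, we run the algorithm on an $\alpha$-net contained in $\mathcal F$. This increases the inherent Bellman error by at most $\alpha$. By Haussler (1995, Corollary 3), an $\alpha^p$-separated subset of $\mathcal F$ in $L^1(\mu)$ has at most $e(D+1)(2e/\alpha^p)^D$ elements, and a maximal such subset is an $\alpha$-net in $L^p(\mu)$. The choice $\alpha=\bar\sigma/(\bar AN)$ adds at most $2\bar\sigma N^{-1/A}$ to $\mathcal E$, because $\theta\ge1/A$. Hence, up to constants, Theorem 5 holds with $pD\log(ANM)$ in place of $\log|\mathcal F|$.

We now turn to optimality. Since our subject is the sample, we fix the horizon and the concentrability. For an integer $d\ge1$, let $\mathcal P(d,\eta)$ be the set of pairs of an MDP and a function space that satisfy A0 and
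$$\mathcal X=[0,3],\quad\mu=\rho\text{ uniform},\quad\gamma=\tfrac12,\quad C_{\rho,\mu}\le3,\quad|\mathcal F|\le4^d,\quad d_{p,\mu}(T\mathcal F,\mathcal F)\le\eta.$$
A *method* receives $\mathcal F$ and the sample, may randomize, and returns a bounded measurable function, not necessarily in $\mathcal F$. With $\hat\pi$ its greedy policy, define the minimax loss
$$\mathcal R=\inf_{\text{methods}}\ \sup_{\mathcal P(d,\eta)}\ \mathbb E\,\|V^*-V^{\hat\pi}\|_{p,\rho}.$$

**Theorem 6** *Let $\ell=\min\{M,\lceil\log(AN)\rceil\}$ and $\underline\sigma=\ell^{-2}M^{-1/2}$. There are absolute constants $c,C>0$ such that, for all $A\ge2$, $p\ge1$, $M\ge1$, $N\ge d$ and $\eta\in[0,1]$,*
$$c\,\mathcal E\Big(\eta,\underline\sigma,\frac dN\Big)+\frac c{A^2\sqrt M}\Big(\frac dN\Big)^{1/(2A)}\ \le\ \mathcal R\ \le\ C\,\mathcal E\Big(\bar A\eta,\bar\sigma,\frac dN\Big).$$

The two sides always agree up to a factor polynomial in $A$ and $\ell$. In the following cases they agree up to constants.

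**Corollary 7** *In the range of Theorem 6 the following hold.*

*(i) With constants depending only on $p$ and $M$, and not on $A$,*
$$\mathcal R\asymp\eta^{p/(p+A-1)}+(d/N)^{1/\max(p,2A)}.$$

*(ii) If $\eta=0$ then, with constants depending only on $p$ and $A$,*
$$\mathcal R\asymp M^{-1/2}(d/N)^{1/(2A)}+(d/N)^{1/p}.$$

*(iii) If $\eta=0$ and $n\ge d$ then, with constants depending only on $p$ and $A$,*
$$\min_{N\ge d,\ NM\le n}\mathcal R\asymp(d/n)^{1/k},\qquad k=p+(2-p/A)_+.$$

The proofs are in Appendix B. The source of the exponents is easiest to see for $M=1$ and rewards $\pm1$. In one MDP let all actions have mean reward zero. In another, draw the mean reward of each action at each state independently from the centred distribution on $\{\Delta,-1\}$. Both MDPs produce independent fair signs. Yet in the second the best mean is $\Delta$, except on a fraction of the states smaller than $\Delta^A$. If we condition the exceptional states away, the best mean becomes exactly constant, while the law of the data moves only by about $\Delta^A$. Detecting this takes about $\Delta^{-2A}$ basepoints.

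Alternatively, we can fix the mean of the first action at zero. The best mean is then $\Delta$, except on a fraction smaller than $\Delta^{A-1}$ where it is zero. It is thus within $\Delta^{(p+A-1)/p}$ of a constant in $p$-norm, and the law of the data does not move at all. For larger $M$ the proof matches higher moments.

With $M=1$ each basepoint is queried $A$ times. This number cannot be reduced, even by a method that chooses its own states.

**Proposition 8** *Consider a method that makes finitely many queries to the generative model, at adaptively chosen states and actions, and queries no state more than $A-1$ times. Its worst-case expected loss over $\mathcal P(1,0)$ is at least $c/A^2$, where $c>0$ is an absolute constant.*

## 6. Function Spaces with a Large Inherent Bellman Error

Under Assumption A1, with $C_\mu$ known, it suffices that a single element of $\mathcal F$ has a small Bellman residual. Let $\mathcal D$ be the set of distributions $\nu\le C_\mu\mu$, and define the seminorm $|h|_*=\sup_{\nu\in\mathcal D}|\int h\,d\nu|$.

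We run one tournament, with distances measured by $|\cdot|_*$. Label each pair at distance $D>0$ as $(f,g)$, so that $D=\sup_{\nu\in\mathcal D}\int(f-g)\,d\nu$. Say that $g$ beats $f$ if $S(f;\,g+\gamma D,\,f)>0$, and that $f$ beats $g$ otherwise. Let $\hat f$ have the least score, and let $\hat\pi$ be its greedy policy.

**Theorem 9** *Assume A0 and A1. Let $\eta_0=\min_{f\in\mathcal F}\|f-Tf\|$ and $\xi=\log(|\mathcal F|/\delta)/N$. With probability at least $1-\delta$,*
$$\|V^*-V^{\hat\pi}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\,2^{17}C_\mu^{1/p}\,\mathcal E(\bar A\eta_0,\bar\sigma,\xi).$$

The proof is in Appendix C. In particular, $V^*\in\mathcal F$ and one sample per action already give the rate $N^{-1/(2A)}$. The exponents $\theta$ and $1/(2A)$ are optimal here too. Indeed, for $d=1$ the instances that produce them in Appendix B have $C_\mu=3$ and $\eta_0\le\eta$.

## 7. Discussion of Related Work

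The model, the assumptions and the error propagation used here are those of Munos and Szepesvári (2007). Our bound improves on (1) in its dependence on $N$ and $M$. Theirs has the better coefficient of $\eta$, so it can be preferable when $N$ and $M$ are both very large. The bias of the empirical maximum was noted in this context by Thrun and Schwartz (1993).

The usual way around this bias is to approximate action-value functions. One transition per state then suffices, and Bellman completeness gives the rate $n^{-1/2}$ (Chen and Jiang, 2019). Xie and Jiang (2021) use a tournament to learn from a realizable class of action-value functions under a condition like A1, and Section 6 follows their lead. These works assume a model for the value of every action. Corollary 7 gives the price of modelling only the maximum.

For state-value functions, the closest work is that of Weisz et al. (2021). They express the existence of an action with zero Bellman residual as the vanishing of a product, and use this to plan with linear features in $\mathrm{poly}((dH/\epsilon)^A)$ queries, where $H$ is the horizon. Their planner estimates the residuals by repeated sampling, and the product serves to bound the number of rounds of exploration. Mhammedi et al. (2024) treat general classes, also with a number of queries per state that grows with the accuracy. Kolomeytsev (2026) fits state values to single executed transitions and selects actions with a separate model. Proposition 8 shows that some such addition is necessary. We know of no earlier guarantee with bounded $M$ under the assumptions of FVI, and no earlier lower bound in terms of $M$ for this problem.

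Multiplying independent samples to remove a bias goes back to the double sampling of Baird (1995), and Frongillo et al. (2019) study regression with losses that take several observations. The trade-off between outer and inner samples is also central to nested simulation (Rainforth et al., 2018; Giles and Goda, 2019; Wang et al., 2022; Nguyen, 2026). There the maximum of the conditional means is not assumed to lie near a small class, which is the assumption that makes bounded $M$ sufficient. Multilevel methods from that literature vary the number of inner samples between states. Corollary 7(iii) concerns a common $M$ and does not limit them.

Our lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011) and Assouad's argument (Tsybakov, 2009). Hiding structure in a state space too large for repeated visits is a familiar device (Duan et al., 2021). The parabolas in Appendix B.3 are adapted from the one-in-a-box theorem of Minsky and Papert (1969).

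## 8. Conclusions

The error of order $M^{-1/2}$ in sampling-based FVI can be removed without increasing $M$. One sample per action is enough for consistency, and fewer samples per state are not. The cost of a small $M$ is that the number of actions enters the exponents of both the estimation error and the approximation error, and we have determined both exponents.

Some questions remain. When $M$ grows and $\eta>0$, our bounds differ by up to $\log^2(AN)$, besides factors polynomial in $A$. We have not optimized the dependence on the horizon. Finally, we do not know whether the rates can be attained in polynomial time, even for linear function spaces.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 2

Let $\psi(u)=\phi_m(u,\dots,u)$ and $q_a=(T_aV)(x)$. By multilinearity and independence,
$$\Psi(z):=\mathbb E[W_i(z)\mid X_i=x]=\prod_a\psi(z-q_a).$$

Each partial derivative of $\phi_m$ is the probability that the other $m-1$ signs sum to zero. Hence
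$$\psi'(u)=\psi'(0)(1-u^2)^{(m-1)/2}.$$
Also $\psi'(0)=\mathbb E|U_1+\dots+U_m|\le\sqrt m$, the expectation being over fair signs. Thus $\psi$ is odd, increasing, and concave on $[0,1]$. The definition of $m$ gives $\sqrt m\,\Delta\le2\sqrt L\,\tau$, so
$$|\psi(u)|\le2\sqrt L\,\tau\,|u|/\Delta.\tag{3}$$

Let $u_0=\min\{1,\sqrt{2L/m}\}$. Hoeffding's inequality gives $\psi(u)\ge1-2e^{-mu^2/2}$ for $u\ge0$, and $\psi(1)=1$. Therefore $\psi(u_0)\ge1-1/(2A)$. Since $m\ge\frac12\min\{M,4L/\Delta^2\}$, we have $u_0\le\max\{\bar\sigma,\Delta\}$. Concavity and monotonicity now give $\psi(\Delta)\ge(1-\frac1{2A})\tau$, and so
$$\psi(\Delta)^A\ge\tau^A/2.\tag{4}$$

Write $u_a=t+\kappa-q_a$.

*Suppose that $q^*\le s+\kappa$.* Then every $u_a\ge\Delta$. By concavity,
$$\psi(u_a)\ge\frac{u_a}{u_a+2\kappa}\,\psi(u_a+2\kappa)\ge\Big(1+\frac1{8A}\Big)^{-1}\psi(u_a+2\kappa).$$
Multiplying over $a$ gives $\Psi(t+\kappa)\ge\frac78\Psi(t+3\kappa)$. By (4),
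$$\bar G\ge\tfrac14\psi(\Delta)^A-\tfrac1{16}\tau^A\ge\tfrac1{16}\tau^A.$$

*Suppose that $|q^*-t|\le\kappa$.* Then every $u_a\ge0$, and the smallest of them, $u$, is at most $2\kappa$. On $[0,4\kappa]$,
$$\psi'/\psi'(0)\ge1-8m\kappa^2\ge1-L/(8A^2)\ge3/5.$$
Hence $\psi(u+2\kappa)-\psi(u)\ge\frac35\cdot2\kappa\psi'(0)\ge\frac35\psi(u)$, that is, $\psi(u)\le\frac58\psi(u+2\kappa)$. The other factors are nonnegative and increasing, so $\Psi(t+\kappa)\le\frac58\Psi(t+3\kappa)$. Therefore $\bar G\le-\tau^A/16$.

It remains to prove each inequality of the lemma when the ratio $y$ in its parentheses exceeds one. In either case, for $z\in\{t+\kappa,t+3\kappa\}$,
$$|z-q^*|\le y\kappa+\Delta+3\kappa\le\tfrac54y\Delta.$$
Apply (3) to the factor of a best action and bound the other factors by one. This gives $|\Psi(z)|\le\frac52\sqrt L\,\tau y$. Consequently
$$|\bar G|+\tfrac1{16}\tau^A\le\tfrac{65}{16}\sqrt L\,\tau y+\tfrac18\tau\le5\sqrt L\,\tau y^p.\qquad\blacksquare$$

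### A.2 Proof of Lemma 3

We prove (a). The proof of (b) is the same, using the second inequality of Lemma 2.

Let $\Delta=(t-s)_+$, $\epsilon=\|\Delta\|\le1/2$ and $\tau_0=\tau(\epsilon/2)$. The first two terms of $\mathcal E$ in the hypothesis give
$$\epsilon^p\tau_0^{A-1}=\min\Big\{\epsilon^p,\frac{\epsilon^{p+A-1}}{(2\bar\sigma)^{A-1}}\Big\}\ge(2^{16}\bar A\eta)^p\ge320\sqrt L\,(16A\eta)^p.\tag{5}$$
The last two terms give $1\ge\epsilon^p\ge2^{16}\xi$ and $(\epsilon/2\bar\sigma)^{2A}\ge2^{16}\xi$. Hence
$$\min\{\epsilon^p,\tau_0^{2A}\}\ge2^{16}\xi.\tag{6}$$

Let $w=\mathbb I\{\Delta\ge\epsilon/2\}\,\Delta^p\tau(\Delta)^{-A}$. Then $S$ is the sum of the i.i.d. variables $w(X_i)G_i$, read as zero where $w$ vanishes. We have $\int_{\Delta\ge\epsilon/2}\Delta^p\,d\mu\ge\epsilon^p/2$. By Lemma 2 and (5),
$$\mathbb E[w(X_i)G_i]\ge\frac{\epsilon^p}{32}-5\sqrt L\,(16A\eta)^p\,\tau_0^{1-A}\ge\frac{\epsilon^p}{64}.$$

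The function $u^p\tau(u)^{-2A}=\max\{u^p,\bar\sigma^{2A}u^{p-2A}\}$ is a maximum of two monotone functions. On $[\epsilon/2,1]$ it is therefore largest at an endpoint, and so it is at most $B=\max\{1,\epsilon^p\tau_0^{-2A}\}$. It follows that $w\le B$ and $w^2\le B\Delta^p$. Each summand thus has variance at most $4B\epsilon^p$ and differs from its mean by at most $4B$. By Bernstein's inequality and (6),
$$\mathbb P(S\le0)\le\exp\Big(-\frac{N(\epsilon^p/64)^2}{8B\epsilon^p+B\epsilon^p/24}\Big)\le\exp\Big(-\frac{N\epsilon^p}{2^{16}B}\Big)\le e^{-N\xi}.\qquad\blacksquare$$

### A.3 Proof of Lemma 4

Let $r_0=2^{17}\mathcal E(\bar A\eta,\bar\sigma,\xi)$. For each $V\in\mathcal F$ fix $f_V\in\mathcal F$ with $\|f_V-TV\|\le\eta$. The labelling of pairs ensures that $\|(f-g)_+\|\ge\|f-g\|/2$. Apply Lemma 3 to each of the at most $|\mathcal F|^2$ choices of $V$ and of an opponent at distance at least $r_0$ from $f_V$. With probability at least $1-\delta$, the function $f_V$ wins all these matches.

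On this event the score of $f_V$ is at most $r_0$, while any function farther than $r_0$ from $f_V$ has a score above $r_0$. Hence $\|\hat TV-TV\|\le r_0+\eta\le2r_0$. $\blacksquare$

## Appendix B. Proofs for Section 5

The upper bound of Theorem 6 follows from Theorem 5. Indeed, $\xi\le(3+\log(1/\delta))\,d/N$, and $\mathcal E(\cdot,\cdot,k\xi)\le k\,\mathcal E(\cdot,\cdot,\xi)$ for $k\ge1$. The algorithm does not depend on $\delta$, so we may integrate over $\delta$ and let $K\to\infty$.

For the lower bounds we allow rewards in $[-1,1]$. Dividing all rewards and functions by 8 restores A0, does not increase the inherent Bellman error, and changes only the constant $c$. It suffices to prove a lower bound for each of the five terms separately.

For $q\in[-1,1]^n$, let $Q_q$ be the law of $nM$ independent signs, $M$ of them with mean $q_a$ for each $a$. Let $Q_\nu=\int Q_q\,\nu(dq)$. We use the Hellinger distance $H$, defined by $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Total variation is at most $H$. Moreover, $H^2$ is at most the $\chi^2$-divergence and is subadditive over products.

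### B.1 From Mixtures to MDPs

**Lemma 10** *Let $\Delta,\beta\in(0,1]$, and let $\nu_0,\nu_1$ be finitely supported distributions on $[-1,1]^A$. Suppose that $\max_aq_a=0$ under $\nu_0$, and that $\max_aq_a\in\{0,\Delta\}$ under $\nu_1$. Let $\zeta=\nu_1(\max_aq_a=0)$. If*
$$\zeta\le\tfrac15,\qquad\Delta^p\zeta\le\eta^p,\qquad\beta\,H^2(Q_{\nu_0},Q_{\nu_1})\le\frac d{2N},$$
*then $\mathcal R\ge\Delta\beta^{1/p}/96$.*

**Proof** Divide $[0,\beta)$ into equal intervals $I_1,\dots,I_d$, and let $I_j'=I_j+1$. Draw $\omega$ uniformly from $\{0,1\}^d$. Cut each $I'_j$ into $J$ equal intervals, called pieces, and give each piece an independent vector $q\sim\nu_{\omega_j}$. Define an MDP as follows.

- On $I_j$, action 1 pays 0 and moves to a uniform point of $I_j'$. The other actions pay $\Delta/4$.
- On a piece with vector $q$, action $a$ pays a random sign with mean $q_a$.
- All remaining rewards are zero. All remaining transitions lead to an independent uniform point of $[2,3]$.

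Then $c(m)\le3$ for all $m$, so $C_{\rho,\mu}\le3$.

Let $\mathcal F$ consist of the $4^d$ functions that equal $0$ or $\Delta$ on each $I_j'$, equal $\Delta/4$ or $\Delta/2$ on each $I_j$, and vanish elsewhere. Call the MDP *good* if, in every $I_j'$ with $\omega_j=1$, the fraction of pieces with $\max_aq_a=0$ is at most $5\zeta/4$. By the law of large numbers, this has probability tending to one as $J\to\infty$.

For $f\in\mathcal F$, the function $Tf$ equals $\max\{f|_{I'_j}/2,\Delta/4\}$ on $I_j$, equals $\max_aq_a$ on each piece, and vanishes elsewhere. A good MDP therefore has $d_{p,\mu}(T\mathcal F,\mathcal F)^p\le\frac5{12}\zeta\Delta^p\le\eta^p$, so the instance belongs to the class.

In a good MDP, $T_1V^*$ on $I_j$ is zero if $\omega_j=0$ and at least $3\Delta/8$ if $\omega_j=1$. The other actions have value $\Delta/4$. Let $\hat\omega_j$ indicate that $\hat\pi$ selects action 1 on $I_j$. The rewards and transitions on $I_j$ are constant and common to all these MDPs, so $\hat\omega_j$ is a function of the method's output alone. If $h$ is the fraction of indices with $\hat\omega_j\ne\omega_j$, the loss in a good MDP is at least
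$$\frac\Delta8\Big(\frac{\beta h}3\Big)^{1/p}\ge\frac{\Delta\beta^{1/p}}{24}\,h.\tag{7}$$

In the *ideal model*, each basepoint in $I_j'$ receives its own independent $q\sim\nu_{\omega_j}$. The actual sample can be coupled to agree with the ideal one unless two basepoints share a piece. The probability of this tends to zero as $J\to\infty$.

In the ideal model, changing one bit of $\omega$ changes the law of the sample by a squared Hellinger distance of at most $N\frac\beta{3d}H^2(Q_{\nu_0},Q_{\nu_1})\le1/6$. The total variation is then below $1/2$, so each $\hat\omega_j$ errs with probability at least $1/4$. Take expectations in (7) and let $J\to\infty$. $\blacksquare$

**The term $(d/N)^{1/p}$.** Let $\nu_0$ and $\nu_1$ be the point masses at $(0,\dots,0)$ and $(\Delta,\dots,\Delta)$. Since $H^2\le2$, Lemma 10 applies with $\Delta=1$ and $\beta=d/(4N)$.

**The term $\eta$.** Use the same point masses with $\Delta=\eta>0$ and $\beta=1$. Repeat the proof with $4N$ intervals in place of $d$, and with $\mathcal F=\{0\}$. The inherent Bellman error of this space is $\|T0\|\le\eta$, so $\mathcal R\ge\eta/96$.

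### B.2 Matching Moments

**Lemma 11** *Let $\nu_0,\nu_1$ be finitely supported distributions on $[-\frac12,\frac12]^n$ whose moments of total degree less than $k$ agree. Suppose that $\nu_0(\{q^0\})\ge\alpha>0$, and that $\frac43M\|q-q^0\|_2^2\le v\le k$ on both supports. Then*
$$H^2(Q_{\nu_0},Q_{\nu_1})\le\frac4\alpha\Big(\frac{ev}k\Big)^k.$$

**Proof** A direct computation for a single sign gives
$$\sum_y\frac{Q_q(y)Q_{q'}(y)}{Q_{q^0}(y)}=\prod_a(1+c_a)^M,\qquad c_a=\frac{(q_a-q_a^0)(q'_a-q_a^0)}{1-(q_a^0)^2}.\tag{8}$$
Since $Q_{\nu_0}\ge\alpha Q_{q^0}$, the divergence $\chi^2(Q_{\nu_1}\|Q_{\nu_0})$ is at most $1/\alpha$ times the integral of (8) against $(\nu_1-\nu_0)^{\otimes2}$.

Expand (8) in the $c_a$. The part of degree $j$ has degree at most $j$ in $q$, so it integrates to zero if $j<k$. In general it is bounded by $(M\sum_a|c_a|)^j/j!\le v^j/j!$. The measure $(\nu_1-\nu_0)^{\otimes2}$ has total mass at most 4 in absolute value. Finally, $\sum_{j\ge k}v^j/j!\le(v/k)^ke^k$. $\blacksquare$

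### B.3 A Bound without Logarithms

Let $\Delta\le1/(8A^2)$. For $y\in\{0,\dots,2A\}$ define
$$q_a(y)=\Delta\big(1-(y-2a+1)^2\big),\qquad a=1,\dots,A.$$
The largest coordinate is $\Delta$ if $y$ is odd and $0$ if $y$ is even. Let $y$ be binomial with parameters $(2A,\frac12)$. Let $\nu_1$ and $\nu_0$ be the laws of $q(y)$ given that $y$ is odd and even, respectively.

A polynomial of degree less than $A$ in $q$ becomes a polynomial $g$ of degree less than $2A$ in $y$. Therefore $\sum_y(-1)^y\binom{2A}yg(y)=0$, and the moments of $\nu_0$ and $\nu_1$ of degree less than $A$ agree.

Some atom of $\nu_0$ has mass at least $1/(A+1)$. All coordinates lie in an interval of length $4A^2\Delta$ containing zero. Take
$$\Delta=\frac1{20A^2\sqrt M}\Big(\frac dN\Big)^{1/(2A)}.$$
Lemma 11, with $k=A$ and $v=22A^5M\Delta^2$, gives
$$H^2(Q_{\nu_0},Q_{\nu_1})\le4(A+1)(0.15)^A\,\frac dN\le\frac d{2N}.$$
Lemma 10, with $\beta=1$ and $\zeta=0$, yields the last term of the lower bound in Theorem 6.

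### B.4 The Terms Involving $\underline\sigma$

Let $0<u\le1/5$, $b=1/(8\sqrt M)$ and $\Delta=ub/(4\ell^2)=u\underline\sigma/32$.

Consider the polynomials $g$ of degree at most $\ell$, with the supremum norm on $[-b,0]$. Markov's inequality (Cheney, 1966) states that differentiation has norm at most $2\ell^2/b$ on this space. By Taylor's formula, the functional $g\mapsto g(\Delta)-g(0)$ has norm at most $e^{u/2}-1\le u$. The dual unit ball is the convex hull of the signed point evaluations. Hence this functional is represented by a finitely supported signed measure $\Lambda=\Lambda_+-\Lambda_-$ on $[-b,0]$, of total mass at most $u$ in absolute value.

Taking $g=1$ shows that $\Lambda_+$ and $\Lambda_-$ have the same mass, which is at most $u/2$. The measures $\delta_0+\Lambda_+$ and $\delta_\Delta+\Lambda_-$ have equal moments up to degree $\ell$. Add the same multiple of $\delta_{-b}$ to both, so that their masses become $1/(1-u)$, and normalize. We obtain distributions
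$$\lambda_i=(1-u)\,\delta_{i\Delta}+u\,\lambda_i',\qquad i=0,1,$$
with equal moments up to degree $\ell$, where each $\lambda_i'$ is a distribution on $[-b,0]$.

If $\ell=M$, then $Q_{\lambda_0}=Q_{\lambda_1}$. Otherwise $\ell\ge\log(AN)$. Lemma 11, with $q^0=0$, $\alpha=1/2$, $v=1/48$ and $k=\ell+1\ge2$, then gives
$$H^2(Q_{\lambda_0},Q_{\lambda_1})\le8e^{-3(\ell+1)}\le0.4\,(AN)^{-3}.$$
In both cases,
$$A\,H^2(Q_{\lambda_0},Q_{\lambda_1})\le\frac1{10N}.\tag{9}$$

**The term $\underline\sigma^{1-\theta}\eta^\theta$.** If $\eta>\underline\sigma$, this term is at most $\eta$ and is already covered. If $0<\eta\le\underline\sigma$, take
$$u=\tfrac15(\eta/\underline\sigma)^\theta,\qquad\nu_i=\delta_0\otimes\lambda_i^{\otimes(A-1)}.$$
The maximum is $0$ under $\nu_0$. Under $\nu_1$ it is $\Delta$, except with probability $\zeta=u^{A-1}\le1/5$, when it is $0$. Moreover,
$$\Delta^p\zeta\le\underline\sigma^pu^{p+A-1}\le\eta^p.$$
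By (9), Lemma 10 applies with $\beta=1$ and $\Delta=\underline\sigma^{1-\theta}\eta^\theta/160$.

**The term $\underline\sigma(d/N)^{1/(2A)}$.** Take
$$u=\tfrac1{10}(d/N)^{1/(2A)},\qquad\nu_i=\frac{\lambda_i^{\otimes A}-u^A(\lambda_i')^{\otimes A}}{1-u^A}.$$
This is $\lambda_i^{\otimes A}$ conditioned on at least one coordinate being drawn from $\delta_{i\Delta}$. The maximum is thus $i\Delta$ under $\nu_i$, and $\zeta=0$. We have
$$Q_{\nu_i}-Q_{\lambda_i}^{\otimes A}=\frac{u^A}{1-u^A}\big(Q_{\lambda_i}^{\otimes A}-Q_{\lambda_i'}^{\otimes A}\big).$$
Since $Q_{\lambda_i}\ge\frac12Q_{i\Delta}$, identity (8) with $q^0=i\Delta$ gives
$$\sum_y\frac{Q_{\lambda_i'}(y)^2}{Q_{\lambda_i}(y)}\le2\exp\big(\tfrac43M(2b)^2\big)\le4.$$
Therefore
$$H^2(Q_{\nu_i},Q_{\lambda_i}^{\otimes A})\le\chi^2(Q_{\nu_i}\|Q_{\lambda_i}^{\otimes A})\le4u^{2A}4^A\le0.0064\,d/N.$$
By the triangle inequality and (9), $H(Q_{\nu_0},Q_{\nu_1})\le(0.08+0.32+0.08)\sqrt{d/N}$. Lemma 10 applies with $\beta=1$ and $\Delta=\underline\sigma(d/N)^{1/(2A)}/320$. This completes the proof of Theorem 6. $\blacksquare$

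### B.5 Proof of Corollary 7

For the lower bound in (i), use $1\ge\underline\sigma\ge M^{-5/2}$. For the upper bound, the loss never exceeds $1/2$, so the term $\bar A\eta$ may be replaced by $\min\{1,\bar A\eta\}\le(\bar A\eta)^\theta$. Since $\bar A\le2^A$ and $\theta\le p/A$, we have $\bar A^\theta\le2^p$.

Part (ii) is immediate from Theorem 6.

For (iii), suppose that both terms in (ii) are at most $\epsilon$. Then $N\ge d\epsilon^{-p}$ and
$$NM\ge d\epsilon^{-2}(N/d)^{1-1/A}\ge d\epsilon^{-(p+2-p/A)}.$$
Together with $NM\ge N$, this gives $n\ge d\epsilon^{-k}$. Conversely, let $\epsilon=(d/n)^{1/k}$, $N=\lfloor d\epsilon^{-p}\rfloor$ and $M=\lfloor\epsilon^{p-k}\rfloor$. Then $NM\le n$, and both terms are at most $2\epsilon$. $\blacksquare$

### B.6 Proof of Proposition 8

Use the MDPs of Lemma 10 with $d=\beta=1$, and the distributions of Appendix B.3 with $\Delta=1/(8A^2)$. All these instances have zero inherent Bellman error.

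In the ideal model, each distinct queried state of $I_1'$ receives an independent $q\sim\nu_\omega$. Condition on the randomness of the method and on the uniform variables that generate next states. A sequence of rewards then determines the queries. Its probability is a product, over the queried states of $I_1'$, of $\nu_\omega$-integrals of polynomials of degree less than $A$. This product does not depend on $\omega$, so $\hat\omega$ errs with probability $1/2$.

The actual and ideal models can be coupled to agree until two distinct queried states fall in the same piece. In the ideal model the queried states form a finite set whose law does not depend on $J$. The probability of such a collision therefore tends to zero as $J\to\infty$. By (7), the worst-case expected loss is at least $\Delta/48$. $\blacksquare$

## Appendix C. Proof of Theorem 9

Let $f^*$ attain $\eta_0$, and write $\mathcal E=\mathcal E(\bar A\eta_0,\bar\sigma,\xi)$. By Jensen's inequality, $|h|_*\le C_\mu^{1/p}\|h\|$. For a labelled pair $(f,g)$ at distance $D$, it follows that
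$$C_\mu^{1/p}\,\|(f-g-\gamma D)_+\|\ge\sup_{\nu\in\mathcal D}\int(f-g-\gamma D)\,d\nu=(1-\gamma)D.$$
The separation required in Lemma 3 thus holds whenever $D\ge r_0:=2^{16}C_\mu^{1/p}\mathcal E/(1-\gamma)$.

Consider such a pair containing $f^*$. If $f^*=f$, then $\|Tf-f\|\le\eta_0$ and Lemma 3(b) applies. If $f^*=g$, note that every $P(\cdot|x,a)$ belongs to $\mathcal D$, so $Tf\le Tg+\gamma D$. Hence $(Tf-g-\gamma D)_+\le|Tg-g|$, and Lemma 3(a) applies. By a union bound, with probability at least $1-\delta$ the function $f^*$ beats all functions at distance at least $r_0$. As in Appendix A.3, this implies $|\hat f-f^*|_*\le r_0$.

Next,
$$|f^*-V^*|_*\le|f^*-Tf^*|_*+\|Tf^*-TV^*\|_\infty\le C_\mu^{1/p}\eta_0+\gamma|f^*-V^*|_*.$$
Thus $|f^*-V^*|_*\le r_0$, and $|\hat f-V^*|_*\le2r_0$. It follows that $\|T_a\hat f-T_aV^*\|_\infty\le2\gamma r_0$ for every $a$. The greedy policy therefore satisfies $(T_{\hat\pi(x)}V^*)(x)\ge V^*(x)-4\gamma r_0$ at every state. Summing these losses with discounting gives $\|V^*-V^{\hat\pi}\|_\infty\le4\gamma r_0/(1-\gamma)$, which is the claim. $\blacksquare$
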